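\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Calibration with polylogarithmic memory and a bounded-memory version of Oakes' example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mannor, Shamma and Arslan have shown that a forecaster who remembers a single number can be weakly calibrated on every binary sequence. Abernethy and Mannor asked whether efficient calibrated forecasting, in the strong or in the weak sense, is possible for more than two outcomes.

We answer this question when efficiency refers to both the memory and the time used in a round. For $d$ outcomes we construct a randomized forecaster with calibration error $\epsilon$ whose memory and time per round are polynomial in $d$ and $\log(1/\epsilon)$. Earlier algorithms store at least a power of $1/\epsilon$ numbers.

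For deterministic weak calibration the answer is negative: three outcomes already require $\Omega(\epsilon^{-1/5})$ bits of memory. The same holds for randomized rounding of deterministic forecasts to accuracy $\epsilon$. The proof has a parallel in V'yugin's version of Oakes' example, in which Reality profits from a gap between the forecasts.
\end{abstract}

\section{Introduction}\label{intro}

Foster and Vohra~\cite{FV} proved that randomized forecasts can be calibrated on every sequence of outcomes. Kakade and Foster~\cite{KF} proved that deterministic forecasts can be weakly calibrated, that is, calibrated with respect to continuous tests. These algorithms keep a table of past errors indexed by a fine grid of forecasts. Mannor, Shamma and Arslan~\cite{MSA} studied whether such a memory is the price of universality, and removed the table for binary outcomes. Abernethy and Mannor~\cite{AM} posed the problem of efficient forecasting for more than two outcomes, under both notions of calibration.

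We show that the two notions lead to different answers. For $d$ outcomes, a randomized forecaster can have calibration error $\epsilon$ with memory and time per round polynomial in $d$ and $\log(1/\epsilon)$. The best memory bounds known to us, those of the forecasters in~\cite{Peng,FGMS}, are polynomial in $d$ and $1/\epsilon$. On the other hand, a deterministic forecaster with weak calibration error $\epsilon$ needs $\Omega(\epsilon^{-1/5})$ bits as soon as $d\ge3$. This bound uses no complexity assumption. We know of no earlier lower bound for this memory that is superlogarithmic in $1/\epsilon$.

Both results have a parallel in V'yugin's~\cite{Vyu} version of Oakes' example~\cite{Oakes}. There the loss of the forecaster comes from the gap which his forecasts leave around the discontinuity of Oakes' rule. Our randomized forecaster closes the corresponding gap using few forecasts. Against a deterministic forecaster, Reality keeps moving the discontinuity into a gap between the forecasts in frequent use.

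Section~\ref{back} contains the definitions and a discussion of earlier work. The randomized forecaster is constructed in Section~\ref{upper}. The lower bound is proved in Section~\ref{lower}.

\section{Background}\label{back}

The outcomes are the unit vectors $e_1,\dots,e_d$ of $\mathbb R^d$, and the forecasts are points of their convex hull $\Pi$. We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm.

A {\it forecaster with $M$ bits of memory} has at most $2^M$ states, an initial state $s_1$, and a transition function $\tau$. Each state $s$ carries a probability distribution $P(s)$ on $\Pi$ with finite support. We use the following {\it protocol}, with the order of moves of~\cite{VS,Vyu}.

\medskip\noindent
FOR $n=1,2,\dots$\\
Forecaster announces the distribution $P_n=P(s_n)$.\\
Reality announces $\omega_n\in\{e_1,\dots,e_d\}$.\\
The forecast $p_n$ is drawn from $P_n$.\\
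Forecaster passes to the state $s_{n+1}=\tau(s_n,\omega_n)$.\\
ENDFOR
\medskip

Thus the state is determined by the past outcomes. Reality knows Forecaster's rules and sees all past moves.

Calibration, in the sense introduced by Dawid~\cite{Daw}, compares each forecast with the outcomes that followed it. Put
$$
C_n=\frac1n\sum_z\Big\|\sum_{t=1}^nP_t\{z\}(\omega_t-z)\Big\|,
$$
where $z$ runs over the finite set of possible forecasts. The forecaster is {\it $\epsilon$-calibrated} if $\limsup_n C_n\le\epsilon$ for every sequence of outcomes. If we replace $P_t\{z\}$ by the indicator of $p_t=z$, then $C_n$ changes by a quantity that tends to zero almost surely, by the strong law for bounded martingale differences. So the realized forecasts obey the same bound almost surely against every strategy of Reality.

A forecaster is {\it deterministic} if each $P(s)$ is concentrated at one point. His {\it weak calibration error} is
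$$
W_n=\sup_f\frac1n\Big\|\sum_{t=1}^nf(p_t)(\omega_t-p_t)\Big\|,
$$
where $f:\Pi\to[-1,1]$ satisfies $|f(p)-f(p')|\le\|p-p'\|$. He is {\it weakly $\epsilon$-calibrated} if $\limsup_n W_n\le\epsilon$ for every sequence of outcomes.

For $d=2$, identify $\Pi$ with $[0,1]$. In Oakes' example Reality answers a forecast below $1/2$ with $1$ and a forecast above $1/2$ with $0$. The test which exposes the forecaster is $S(p)=1$ for $p\le1/2$ and $S(p)=-1$ for $p>1/2$. V'yugin~\cite{Vyu} applied Oakes' rule to the side of $1/2$ that carries most of the mass of $P_n$, and obtained
\begin{equation}\label{gap}
\int S(p)(\omega_n-p)P_n(dp)\ge\frac12(p_n^+-p_n^-).
\end{equation}
Here $p_n^-\le1/2<p_n^+$ are the nearest available forecasts on the two sides. Hence a fixed level of discreteness forces a positive calibration error. Observe that only the gap at the discontinuity enters (\ref{gap}), and the rest of the grid plays no role. Note also that a gap which persists allows $S$ to be replaced by a Lipschitz test.

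The standard algorithms for $d$ outcomes store a table with about $\epsilon^{-(d-1)}$ entries~\cite{KF,MS}. Foster and Hart~\cite{FH} showed that weak $\epsilon$-calibration is possible with finite recall. For $d=2$, Abernethy, Bartlett and Hazan~\cite{ABH} reduced the time per round to $O(\log(1/\epsilon))$ while keeping the table. Peng~\cite{Peng} and Fishelson, Golowich, Mohri and Schneider~\cite{FGMS} achieved $\epsilon$-calibration in a number of rounds polynomial in $d$ for each fixed $\epsilon$; see also~\cite{FM} for later work in high dimension. The forecasters of~\cite{Peng,FGMS} keep about $\epsilon^{-2}\log d$ running averages.

The known negative results involve the number of rounds. Hazan and Kakade~\cite{HK} showed, under a complexity assumption about the class PPAD, that weak calibration cannot be reached in total time polynomial in $d$ and $1/\epsilon$. Peng~\cite{Peng} showed that calibration needs a number of rounds superpolynomial in these parameters. These results do not exclude a small memory.

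\section{Randomized forecasting with small memory}\label{upper}

We first recall the binary case. The following is a finite-precision form of the result of Mannor, Shamma and Arslan~\cite{MSA}.

\begin{theorem}\label{binary}
For $d=2$ there is a weakly $\epsilon$-calibrated deterministic forecaster with $O(\log(1/\epsilon))$ bits of memory.
\end{theorem}
{\it Proof}. Let $p_1=0$, and let $p_{n+1}$ be $p_n+(\omega_n-p_n)/k$ rounded to the nearest multiple of $k^{-2}$. This uses $k^2+1$ states. If $F$ is a primitive of the test $f$, then
$$
F(p_{n+1})-F(p_n)=k^{-1}f(p_n)(\omega_n-p_n)+O(k^{-2}).
$$
Summation gives $W_n=O(1/k+k/n)$. Take $k$ of order $1/\epsilon$. $\triangle$

\medskip
For $d\ge3$ a test amounts to a vector field, which need not have a primitive, and this argument fails. Randomization provides another way to save memory.

\begin{theorem}\label{main-up}
Let $d\ge2$, and let $\epsilon$ be a negative integer power of $2$. There is a forecaster with $O(d^5\log^3(d/\epsilon))$ bits of memory such that
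$$
C_n\le\epsilon+2T/n,\qquad T=\exp\big(O(d^2\log^2(d/\epsilon))\big),
$$
for all $n$ and all outcomes. One round, including the drawing of $p_n$, takes time and working space polynomial in $d$ and $\log(1/\epsilon)$.
\end{theorem}

For fixed $d$ the memory is $O(\log^3(1/\epsilon))$ bits. In exchange, the time $T$ is quasi-polynomial in $1/\epsilon$, whereas it is polynomial for the algorithms with a table.

Suppose that a test bets in the direction $u_i$ against the forecast $c_i$. The analogue of the interval $[p_n^-,p_n^+]$ in (\ref{gap}) is the set of $y\in\Pi$ such that $\langle u_i,y-c_i\rangle\ge0$ for all $i$. The next lemma makes this gap small with few forecasts. It is a form of the ``ellipsoid against hope'' argument of Papadimitriou and Roughgarden~\cite{PR}; see also~\cite{EVI}, and~\cite{FP} for the use of such inequalities in forecasting.

Put $\gamma=\epsilon/4$ and $q=\lceil d/\gamma\rceil$. Let $G$ be the set of points of $\Pi$ whose coordinates are multiples of $1/q$. Every point of $\Pi$ can be rounded to a point of $G$ within $\ell_1$ distance $\gamma$.

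\begin{lemma}\label{cut}
There are an integer $D=O(d^2\log(d/\epsilon))$ and a deterministic procedure with the following properties. For $i=1,\dots,D$ it announces $c_i\in G$ and then receives a rational vector $u_i\in[-1,1]^d$. At the end it announces a probability vector $(\lambda_1,\dots,\lambda_D)$ such that
\begin{equation}\label{hedge}
\sum_{i=1}^D\lambda_i\langle u_i,y-c_i\rangle\le3\gamma\qquad\mbox{for all }y\in\Pi.
\end{equation}
The $\lambda_i$ are multiples of $1/b$, where $b$ is the least power of $2$ with $b\ge2D/\gamma$. The running time is polynomial in $d$, $\log(1/\epsilon)$ and the bit lengths of the $u_i$.
\end{lemma}
{\it Proof}. We use the central-cut ellipsoid method in finite precision~\cite[Section~3.2]{GLS}. In $\mathbb R^k$ it starts from a ball. Given a rational half-space whose boundary passes through the current centre, it produces an ellipsoid which contains the corresponding half of the current one. The volume is multiplied by at most $e^{-1/(5k)}$. A prescribed number of steps takes time polynomial in that number, in $k$, and in the lengths of the data. For $k=1$ we use bisection.

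Regard $\Pi$ as a subset of the unit ball of $\mathbb R^{d-1}$ by omitting the last coordinate. Its volume is $1/(d-1)!$. If the current centre is outside $\Pi$, cut parallel to a violated facet and keep $\Pi$. If it is in $\Pi$, call it $c_i'$, announce its rounding $c_i\in G$, receive $u_i$, and keep the half-space $\langle u_i,y-c_i'\rangle\ge0$. If all coordinates of $u_i$ are equal, we stop instead and take $\lambda_i=1$; then the left side of (\ref{hedge}) is zero.

Otherwise, after $D=O(d^2\log(d/\epsilon))$ steps the ellipsoid has volume less than $(\gamma/2)^{d-1}\operatorname{vol}\Pi$. It contains
$$
\Gamma=\{y\in\Pi:\langle u_i,y-c_i'\rangle\ge0\mbox{ for all }i\}.
$$
In particular, at least one forecast has been announced. If some $y\in\Pi$ had $\langle u_i,y-c_i'\rangle\ge\gamma$ for all $i$, then $\Gamma$ would contain $y+(\gamma/2)(\Pi-y)$, whose volume is too large. By the minimax theorem there is a probability vector $\lambda$ with
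$$
\sum_i\lambda_i\langle u_i,y-c_i'\rangle\le\gamma\qquad\mbox{for all }y\in\Pi.
$$
It is found by linear programming.

Replacing $c_i'$ by $c_i$ adds at most $\gamma$. Rounding $\lambda$ to a probability vector with denominator $b$ adds at most $2D/b\le\gamma$. If fewer than $D$ forecasts were announced, complete the list by copies of $e_1$ with weight zero. $\triangle$

\medskip\noindent
{\it Proof of Theorem~\ref{main-up}}. The forecast $c_i$ of Lemma~\ref{cut} depends only on $u_1,\dots,u_{i-1}$. We let each $u_i$ change much faster than its predecessors, so that it learns the error at $c_i$ before $c_i$ moves. Nested time scales of this kind were introduced for swap regret in~\cite{DDFG,PRu} and used for calibration in~\cite{Peng,FGMS}.

Put $a=\lceil2D/\gamma\rceil$, $L=da^2$ and $T=L^D$. For $i=1,\dots,D+1$, divide the rounds into consecutive {\it blocks of level $i$}, of length $L^{D+1-i}$. A block of level $i\le D$ consists of $L$ blocks of level $i+1$, which we call its {\it parts}.

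Forecaster stores vectors $u_1,\dots,u_D\in[-1,1]^d$. In round $t$ he runs the procedure of Lemma~\ref{cut} on their current values $u_{i,t}$ and obtains $c_{i,t}$ and $\lambda_{i,t}$. He announces the distribution which chooses $c_{i,t}$ with probability $\lambda_{i,t}$.

The vector $u_i$ is set to zero at the start of each block of level $i$. At the end of each part of this block it is replaced by the Euclidean projection of $u_i+g/a$ onto $[-1,1]^d$. Here $g$ is the average of $\lambda_{i,t}(\omega_t-c_{i,t})$ over that part.

Fix a block $J$ of level $i$. The vectors $u_1,\dots,u_{i-1}$ are constant on $J$, so $c_{i,t}$ has a constant value $c$ on $J$. Let $u^k$ and $g^k$ be the values of $u_i$ and $g$ for the $k$th part. We have $|g^k|^2\le2$. As in the usual analysis of online gradient ascent~\cite{Zin}, for every $u\in[-1,1]^d$,
$$
|u^{k+1}-u|^2\le|u^k-u|^2-\frac2a\langle u-u^k,g^k\rangle+\frac2{a^2}.
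$$
Summing over $k$ and maximizing over $u$, we get
$$
\Big\|\sum_{k=1}^Lg^k\Big\|\le\sum_{k=1}^L\langle u^k,g^k\rangle+\frac{da}2+\frac La
\le\sum_{k=1}^L\langle u^k,g^k\rangle+\frac{\gamma L}D.
$$
Multiplication by the length of a part gives
\begin{equation}\label{block}
\Big\|\sum_{t\in J}\lambda_{i,t}(\omega_t-c)\Big\|
\le\sum_{t\in J}\lambda_{i,t}\langle u_{i,t},\omega_t-c_{i,t}\rangle+\frac{\gamma|J|}D.
\end{equation}

Let $n$ be a multiple of $T$. By the triangle inequality, $nC_n$ is at most the sum of the left sides of (\ref{block}) over all blocks of levels $1,\dots,D$ within the first $n$ rounds. By (\ref{hedge}), the right sides sum to at most $3\gamma n+\gamma n=\epsilon n$. For other $n$, the remaining rounds add at most $2T$.

The state consists of the time modulo $T$, the vectors $u_i$, and the $D$ running sums from which the averages $g$ are computed. All their coordinates are at most $T$ in absolute value and are multiples of $1/(abqT)$. Since $\log(abqT)=O(D\log(d/\epsilon))$, the state occupies
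$$
O(dD^2\log(d/\epsilon))=O(d^5\log^3(d/\epsilon))
$$
bits. The time bound follows from Lemma~\ref{cut}. The drawing of $p_n$ takes $\log_2b$ fair random bits. $\triangle$

\section{Oakes' example for bounded memory}\label{lower}

We now turn to deterministic forecasters. In the following theorem the forecast and the transition may also depend on the number of the round.

\begin{theorem}\label{main-low}
There is an absolute constant $c>0$ with the following property. Let $d\ge3$ and $n=2^H$. For every deterministic forecaster with $M$ bits of memory there are outcomes $\omega_1,\dots,\omega_n$ such that
$$
W_n\ge c\,(M+H+1)^{-5}.
$$
\end{theorem}

In the plane, Oakes' rule becomes a field of directions in which Reality pushes the outcome away from the forecast. This field must have a singularity. Unlike a threshold on a line, the singularity can be moved around the places where the field has to stay unchanged. We prepare this construction in two lemmas. It is related to the adversary arguments for Brouwer fixed points~\cite{HPV} and to the pebble games of proof complexity~\cite{AD}.

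Let $h$ be a positive integer and $m=100h$. Divide $Q=[-m/2,m/2]^2$ into $m^2$ closed unit {\it squares}. The distance between two squares is the $\ell_\infty$ distance between their centres. A square is {\it clear of} a set $E$ of squares if, for each $j=1,2,4,8,\dots$, fewer than $j$ members of $E$ are within distance $16j$ of it. In particular, it does not belong to $E$.

A {\it configuration} $\varphi$ assigns a number from $\{-1,0,1\}$ to each oriented side of a square, with a change of sign when the orientation is reversed. We impose two conditions.
\begin{itemize}
\item Along the boundary of $Q$, taken counterclockwise, $\varphi$ equals $1$ on one side, fixed once and for all, and $0$ on the others.
\item The counterclockwise sum of $\varphi$ around a square equals $1$ for one square, called the {\it defect}, and $0$ for all other squares.
\end{itemize}
Assigning zero to all interior sides gives a configuration.

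\begin{lemma}\label{move}
Let $E$ and $E'$ be sets of at most $h$ squares, and let the defect of $\varphi$ be clear of $E$. Then there is a configuration which agrees with $\varphi$ on the sides of all squares of $E$ and whose defect is clear of $E'$.
\end{lemma}
{\it Proof}. Call a step from a square to an adjacent square {\it allowed} if the second square is not in $E$ and $\varphi(e)\ge0$. Here $e$ is the common side, oriented counterclockwise for the first square. Let $R$ be the set of squares reachable from the defect by allowed steps. Subtracting $1$ from $\varphi(e)$ along a simple path of allowed steps moves the defect to the end of the path. It changes no side of a square of $E$. So it suffices to find a square of $R$ that is clear of $E'$.

Let $\partial R$ be the set of sides which separate $R$ from the other squares, oriented counterclockwise for $R$. Let $j$ be the number of squares of $E$ adjacent to $R$. The sums around the squares of $R$ add up to $1$, and the boundary of $Q$ contributes $0$ or $1$ to this total. Hence the sum of $\varphi$ over $\partial R$ is nonnegative. At most $4j$ sides in $\partial R$ lead into $E$, and all the others have $\varphi=-1$. Therefore
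$$
|\partial R|\le8j\le8h.
$$

Suppose that $R$ contains no whole row and no whole column. Then every row or column which meets $R$ contributes a side to $\partial R$. Thus $j\ge1$, and $R$ meets at most $8j$ rows and at most $8j$ columns. As $R$ is connected, $j$ squares of $E$ lie within distance $8j$ of the defect. This contradicts clearness, applied to the largest power of $2$ not exceeding $j$.

So $R$ contains, say, a whole row. Each column not contained in $R$ then contributes a side to $\partial R$. Hence at most $8hm=800h^2$ squares are outside $R$. By counting pairs, the number of squares not clear of $E'$ is at most
$$
\sum_{j=1,2,4,\dots;\ j\le h}\frac{h(32j+1)^2}{j}\le2178h^2.
$$
Since $800h^2+2178h^2<m^2$, the required square exists. $\triangle$

\begin{lemma}\label{field}
There is an absolute constant $\Lambda\ge1$ such that each configuration $\varphi$ determines a field $V$ of unit vectors, defined on the plane outside the interior of the defect, with the following properties.
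\begin{enumerate}
\item[(i)] $V$ is $\Lambda$-Lipschitz on every disc that does not meet the defect.
\item[(ii)] On a square other than the defect, $V$ depends only on the values of $\varphi$ on the sides of that square.
\item[(iii)] At the points of $\mathbb Z^2$, and outside $Q$, $V$ does not depend on $\varphi$.
\item[(iv)] $V(x)=-x/|x|$ for $|x|\ge m$.
\end{enumerate}
\end{lemma}
{\it Proof}. On a square other than the defect, choose integers at the four corners whose increments along the sides are given by $\varphi$. Let $\theta$ be their bilinear interpolation, and put $V=(\cos2\pi\theta,\sin2\pi\theta)$. Along any side $e$ this field starts from $(1,0)$ and makes $\varphi(e)$ turns at constant speed. So the definitions agree on common sides. We use the same rule on the sides of the defect.

On the boundary of $Q$ the field is independent of $\varphi$ and makes one counterclockwise turn, as does $-x/|x|$. The angle from $-x/|x|$ to $V(x)$ therefore has a continuous real branch $\psi$ on this boundary. We can choose it bounded by $5\pi$, and it has an absolute Lipschitz constant. Put $\psi=0$ for $|x|\ge m$. The Lipschitz constant remains bounded by an absolute constant, and a real function extends to the whole plane with the same Lipschitz constant. Outside $Q$, let $V(x)$ be $-x/|x|$ rotated through $\psi(x)$. The resulting field is continuous and is Lipschitz on each piece with an absolute constant. This gives (i), and (ii)--(iv) hold by construction. $\triangle$

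\medskip\noindent
{\it Proof of Theorem~\ref{main-low}}. Suppose that $W_n\le\epsilon$ for all sequences of outcomes. We may assume that $M$ is an integer. Put
$$
\mu=M+H+1,\quad w=A\mu,\quad r=400w\mu,\quad h=20r\mu,\quad m=100h,\quad\kappa=\frac1{160\Lambda},
$$
where the absolute integer constant $A$ is chosen in Step~2.

Let $v_1,v_2,v_3$ be unit vectors in the plane with sum zero. Consider the linear map which sends $e_j$ to $v_j$ for $j\le3$ and to $0$ for $j>3$. It has norm $1$ from $\ell_1$ to the Euclidean plane. From now on $p_t$ and $\omega_t$ denote the images of the forecast and the outcome under this map. Thus $|\omega_t-p_t|\le2$. Put $x_t=8mp_t$.

\medskip\noindent
{\it Step 1. Local errors.} Call the points $z\in\kappa\mathbb Z^2$ {\it sites}, and put
$$
g_z(x)=\prod_{k=1}^2\max\{0,\,1-|x^{(k)}-z^{(k)}|/\kappa\},
$$
where $x^{(1)},x^{(2)}$ are the coordinates of $x$. These functions sum to $1$, and at most four of them are nonzero at any point. For a set $I$ of rounds define
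$$
N_z(I)=\sum_{t\in I}g_z(x_t),\qquad B_z(I)=\sum_{t\in I}g_z(x_t)(\omega_t-p_t).
$$
For any vectors $a_z$ with $|a_z|\le1$, the map $p\mapsto\sum_za_zg_z(8mp)$ is bounded by $1$ and is $(24m/\kappa)$-Lipschitz. Take $a_z$ in the direction of $B_z([1,n])$, and apply the hypothesis to the two components of this map. We obtain, for {\it every} sequence of outcomes,
\begin{equation}\label{total}
\sum_z|B_z([1,n])|\le\eta n,\qquad\mbox{where }\eta=48m\epsilon/\kappa.
\end{equation}
We shall prove that $\eta\ge1/(80r)$. Since $mr=O(\mu^5)$, this gives the theorem. Assume, to the contrary, that $\eta<1/(80r)$.

\medskip\noindent
{\it Step 2. Reference words and a deformation of the plane.} A {\it window} is a dyadic interval $\{k2^j+1,\dots,(k+1)2^j\}\subseteq[1,n]$. Consider the triples $(I,s,s')$ such that some word of outcomes on the window $I$ takes Forecaster from the state $s$ to the state $s'$. There are at most $2^{H+1}4^M\le4^\mu$ triples.

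For each triple fix one such word, the {\it reference word}. Let $B_z^*(I,s,s')$ be the value of $B_z(I)$ when this word is read from the state $s$, and put
$$
Z(I,s,s')=\{z:|B_z^*(I,s,s')|\ge|I|/r\}.
$$

Choose independent vectors $\xi_k$, $k\in\mathbb Z^2$, uniformly distributed in $[0,1]^2$. Let $\xi(x)$ be their bilinear interpolation, and put $\Psi(x)=x+\xi(x)$. The map $\Psi$ is $3$-Lipschitz and moves each point by at most $\sqrt2$. Let $D_z$ be the closed disc of radius $5\kappa$ about $\Psi(z)$. Then
\begin{equation}\label{disc}
g_z(x)>0\quad\mbox{implies}\quad\Psi(x)\in D_z.
\end{equation}
Call the site $z$ {\it anchored} if $D_z$ contains a point of $\mathbb Z^2$.

For a given $z$, take $y\in[0,1]^2$ with $z+y\in\mathbb Z^2$. The site is anchored if the four vectors $\xi_k$ at the corners of its unit lattice cell are all within $\kappa$ of $y$. This event has probability at least $\beta=(\kappa^2/2)^4$.

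A cell contains at most $(1+1/\kappa)^2$ sites. Distinct cells with the same parities of row and column have no common corner. So among any $w$ sites there are at least $w/(4(1+1/\kappa)^2)$ for which these events are independent. For a sufficiently large absolute constant $A$, the probability that none of $w$ given sites is anchored is therefore at most
$$
(1-\beta)^{w/(4(1+1/\kappa)^2)}<4^{-\mu}.
$$
The sets $Z(I,s,s')$ do not depend on $\Psi$. By the union bound we can fix $\Psi$ so that
\begin{equation}\label{anchor}
\mbox{each }Z(I,s,s')\mbox{ with more than }w\mbox{ elements contains an anchored site.}
\end{equation}

\medskip\noindent
{\it Step 3. The strategy of Reality.} A site $z$ is {\it held} in round $t$ if $g_z(x_t)>0$, or if
$$
N_z(I\cap[1,t])\ge|I|/r
$$
for some window $I$ containing $t$. There are $H+1$ such windows, and each accounts for at most $r$ sites. Let $E_t$ be the set of squares of $Q$ which meet $D_z$ for some held site $z$. Each disc meets at most four squares, so
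$$
|E_t|\le4(4+r(H+1))\le h.
$$
Reality knows $E_t$ when she has to choose $\omega_t$.

She starts from any configuration $\varphi_0$ and from $E_0=\emptyset$. In round $t$ she uses Lemma~\ref{move} to choose a configuration $\varphi_t$ whose defect is clear of $E_t$ and which agrees with $\varphi_{t-1}$ on the sides of the squares of $E_{t-1}$. Let $V_t$ be its field, and put $u_t=V_t(\Psi(x_t))$. This vector is defined, by (\ref{disc}). Reality announces an outcome $\omega_t\in\{v_1,v_2,v_3\}$ which maximizes $\langle u_t,\omega_t\rangle$.

We have $\langle u_t,\omega_t\rangle\ge1/2$. If $|p_t|\le1/4$, then $\langle u_t,p_t\rangle\le1/4$. If $|p_t|>1/4$, then $|x_t|>2m$, so $u_t=-\Psi(x_t)/|\Psi(x_t)|$ and $\langle u_t,p_t\rangle\le0$. In both cases
$$
\langle u_t,\omega_t-p_t\rangle\ge1/4.
$$

If $g_z(x_t)>0$, the disc $D_z$ does not meet the defect. Hence $V_t$ varies on it by at most $10\kappa\Lambda=1/16$. We obtain the counterpart of (\ref{gap}):
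\begin{equation}\label{oakes}
\langle V_t(y),\omega_t-p_t\rangle\ge1/8\qquad\mbox{whenever }g_z(x_t)>0\mbox{ and }y\in D_z.
\end{equation}
Unless stated otherwise, $N_z$ and $B_z$ now refer to the play of this strategy.

\medskip\noindent
{\it Step 4. Two consequences of the strategy.} For an anchored site take $y\in D_z\cap\mathbb Z^2$ in (\ref{oakes}). By Lemma~\ref{field}(iii), $V_t(y)$ does not depend on $t$. Hence $|B_z([1,n])|\ge N_z([1,n])/8$, and (\ref{total}) gives
\begin{equation}\label{rare}
\sum_{z\ {\rm anchored}}N_z([1,n])\le8\eta n.
\end{equation}

Next, call a site $z$ {\it heavy} in a window $I$ if $N_z(I)\ge33|I|/r$. Let $t_0\in I$ be the first round with $N_z(I\cap[1,t_0])\ge|I|/r$. The site is held from $t_0$ to the end of $I$. By Lemma~\ref{field}(ii) and (iii), $V_t(\Psi(z))$ has a constant value $u$ during these rounds. They contribute at least $32|I|/r$ to $N_z(I)$, and the earlier rounds contribute less than $|I|/r$. By (\ref{oakes}), a heavy site satisfies
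\begin{equation}\label{heavy}
|B_z(I)|\ge\langle u,B_z(I)\rangle\ge\frac18\cdot\frac{32|I|}r-\frac{2|I|}r=\frac{2|I|}r.
\end{equation}
Since $\eta<1/(80r)$, it follows from (\ref{total}) that no site is heavy in $[1,n]$.

\medskip\noindent
{\it Step 5. Many rounds lie in windows with many heavy sites.} Call a window {\it crowded} if more than $w$ sites are heavy in it. Give each pair $(t,z)$ the weight $g_z(x_t)$. The total weight is $n$. The pairs for which $z$ is not heavy in the window $\{t\}$ have total weight at most $132n/r$.

Assign each remaining pair $(t,z)$ to the largest window $I$ which contains $t$ and in which $z$ is heavy. This window is not $[1,n]$. The site $z$ is not heavy in the window of length $2|I|$ containing $I$, so $N_z(I)<66|I|/r$. Consequently, a window $I$ which is not crowded receives weight at most $66w|I|/r$. All such windows together receive at most $66wHn/r$.

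Since $132+66wH\le198w\mu<r/2$, the crowded windows receive weight at least $n/2$. Each round carries total weight $1$. So the maximal crowded windows, which are disjoint, have total length at least $n/2$.

\medskip\noindent
{\it Step 6. Comparison with the reference words.} For each maximal crowded window $I$, let $s$ and $s'$ be Forecaster's actual states before and after $I$. Write $B_z^*(I)=B_z^*(I,s,s')$. Call $I$ {\it ambiguous} if
$$
|B_z(I)-B_z^*(I)|\ge\frac{|I|}{2r}\qquad\mbox{for some site }z.
$$

Suppose first that $I$ is not ambiguous. By (\ref{heavy}), all its heavy sites belong to $Z(I,s,s')$. By (\ref{anchor}), this set contains an anchored site $z$. For that site $|B_z(I)|\ge|I|/(2r)$, and hence $N_z(I)\ge|I|/(4r)$. By (\ref{rare}), the windows of this kind have total length at most $32r\eta n$.

Now consider the ambiguous windows. Choose vectors $\sigma_z\in\{-1,1\}^2$ with independent uniform signs, and put
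$$
Y_I=\sum_z\langle\sigma_z,B_z(I)-B_z^*(I)\rangle.
$$
The expected absolute value of a sum with independent uniform signs is at least the absolute value of each coefficient. So $\mathbb E|Y_I|\ge|I|/(2\sqrt2\,r)$. Fix the signs so that, summing over the ambiguous windows,
$$
\sum_I|Y_I|\ge\frac1{2\sqrt2\,r}\sum_I|I|.
$$

Form two new sequences of outcomes from the actual one. In the first, put the reference word in each ambiguous window with $Y_I<0$. In the second, do this in each ambiguous window with $Y_I\ge0$. These replacements preserve the states at the ends of the windows, so they change no forecast outside the replaced windows. Therefore the values of
$$
\sum_z\langle\sigma_z,B_z([1,n])\rangle
$$
on the two sequences differ by exactly $\sum_I|Y_I|$. By (\ref{total}), each value is at most $\sqrt2\,\eta n$ in absolute value. Hence the ambiguous windows have total length at most $8r\eta n$.

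Together with Step~5, the two bounds give $n/2\le40r\eta n$. This contradicts $\eta<1/(80r)$. $\triangle$

\medskip
For fixed $d$, the algorithm of Kakade and Foster~\cite{KF} reaches weak calibration error $\epsilon$ in a number of rounds polynomial in $1/\epsilon$. It can be restarted after that many rounds, so polynomially many bits suffice. The following corollary shows that a power of $1/\epsilon$ is also necessary, although we do not claim that the exponent $1/5$ is sharp. It also shows that the distributions of Theorem~\ref{main-up} cannot be replaced by a randomized rounding of deterministic forecasts to accuracy $\epsilon$. We return to the forecasters of Section~\ref{back}, whose rules do not depend on time.

\begin{corollary}
There are absolute constants $c',\epsilon_0>0$ such that the following holds for $d\ge3$.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le\epsilon_0$, then a weakly $\epsilon$-calibrated deterministic forecaster has at least $c'\epsilon^{-1/5}$ bits of memory.
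\item[(b)] Suppose that a forecaster is $\epsilon$-calibrated, that the support of each $P(s)$ has $\ell_1$ diameter at most $\Delta$, and that $0<\epsilon+2\Delta\le\epsilon_0$. Then he has at least $c'(\epsilon+2\Delta)^{-1/5}$ bits of memory.
\end{enumerate}
\end{corollary}
{\it Proof}. (a) Reality can repeat forever any cycle of transitions through a reachable state. So, for each test $f$, the sum of $f(p)(\omega-p)$ over such a cycle has norm at most $\epsilon$ times its length. The first $n$ transitions of any play split into cycles and a path of fewer than $2^M$ steps. Thus $W_n\le\epsilon+2^{M+1}/n$ for all outcomes. Theorem~\ref{main-low} with $H=\lceil M+1+\log_2(1/\epsilon)\rceil$ gives
$$
2M+\log_2(1/\epsilon)+3\ge\big(c/(2\epsilon)\big)^{1/5}.
$$
This proves (a) for small $\epsilon$.

(b) Let $\bar p_t$ be the mean of $P_t$. For each test $f$,
$$
\Big\|\int f(p)(\omega_t-p)P_t(dp)-f(\bar p_t)(\omega_t-\bar p_t)\Big\|
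=\Big\|\int(f(p)-f(\bar p_t))(\omega_t-p)P_t(dp)\Big\|\le2\Delta.
$$
So the deterministic forecaster who announces $\bar p_t$, using the same states, has $W_n\le C_n+2\Delta$. Apply (a). $\triangle$

\end{document}
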